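\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\bpi}{\bar\pi}

\title{Affine Demand Bounds and Informational Silence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lukyanov and Azova study a duopoly in which buyers pay to compare products
and learn from earlier purchases. For specified primitives, three finite
price menus, and infrequent repricing, they construct a stationary Markov
equilibrium that reaches uninformative purchases and unequal prices with
positive probability. Their proof excludes more than 200,000 price
deviations by interval arithmetic on purchase trees. We prove the same
result, under the same assumptions, without a computer. A cut that is deep
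enough to induce comparison, but not obviously unprofitable, ends all
learning if the first buyer chooses the rival. If she chooses the firm that
cut, its later demand is bounded by an affine function of the public belief.
The incentive check then reduces to five concave functions of one variable,
each controlled by a single tangent.
\end{abstract}

\section{Introduction}

A firm whose customers buy without looking elsewhere may be tempted to
attract the customers of its rival. A lower price brings some of them in to
compare, and their choices tell later buyers something about quality. If the
price must stay in place for a long time, its return depends on every belief
that these choices can produce. To show that the firm prefers a quiet market,
one apparently has to follow an infinite tree of purchases for each price it
could charge.

This is the difficulty in the main result of \citet{LA}, their Proposition~2.
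For a specified economy, three price menus, and reset rates of at most
$0.001$ per arrival, it gives an equilibrium in which one informative purchase
can be followed by permanent silence and unequal prices. The proof covers
2,077 deviations on the coarsest menu and 207,700 on the other two. The latter
are grouped into 7,336 blocks, whose trees are evaluated in 50-digit interval
arithmetic. A static argument cannot replace this calculation, since some
cuts do raise current revenue.

We prove that proposition in full by following the tree for one step. Very
deep cuts lose by a direct bound. After any other cut that induces comparison,
a first purchase from the rival stops learning. After a first purchase from
the deviating firm, we bound its discounted demand by a line in the public
belief. For the firm with the weaker reputation, a line lying above current
demand suffices. For the stronger firm that line must be lowered. This is
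possible because the belief cannot fall until the rival makes a sale, and
such sales are infrequent. All real price cuts are treated together. The
arithmetic that remains is displayed below and needs only a pocket calculator.

The outer structure of the argument is due to \citet{LA}. They prescribe
prices on a silent region, complete the strategies elsewhere by an existence
argument, and bound profits after the next reset by a martingale ceiling.
They also observe that buyers who compare never leave, use computed concave
majorants at the ends of their trees, and exhibit one cut after which a rival
purchase produces silence. What is new here is the analytical bound on all
cuts, together with a sharper ceiling. A later revision of their paper
\citep{LArev} turns to a different market with two buyers, and its results do
not concern this equilibrium.

Bounding a payoff along a belief martingale by an affine function is familiar
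from \citet{AM} and \citet{KG}; \citet{DK} develop the associated duality.
Here the line that we need is valid only on part of the belief space, and we
justify it by a contraction argument of the kind used by \citet{Blackwell}.
Apart from textbook facts, the only outside result we invoke is the existence
theorem of \citet{Federgruen} for discounted stochastic games.

Section~\ref{sec:model} describes the market. Section~\ref{sec:cut} bounds
the return to a cut, and Section~\ref{sec:eq} states and proves the equilibrium
result. Section~\ref{sec:end} concludes. The appendices prove the demand
inequalities.

\section{Environment}\label{sec:model}

\subsection{Buyers, firms, and equilibrium}

Firms $A$ and $B$ produce at zero cost. One product is worth $1.5$ and the
other $0.5$. The ranking is fixed and known to nobody, and $\mu$ is the public
probability that $A$ is better.

Buyers arrive at Poisson rate one and decide at once. Each has a default firm,
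equally likely to be $A$ or $B$, and a switching cost $K$ with distribution
function
\[
 H(t)=1-e^{-t^+/0.14},\qquad t^+=\max\{t,0\}.
\]
These draws are independent of each other, of quality, and across buyers.
A buyer sees both prices. She may buy her default, leave with payoff zero, or
pay $0.3$ to compare. Comparison yields a conditionally independent signal
that names the better product with probability $3/4$. She may then buy either
product or leave, and she pays $K$ if she buys away from her default. Ties are
resolved against comparing, against switching, and in favor of buying.
Arrivals, prices, resets, and outcomes ($A$, $B$, or no purchase) are public.
Defaults, costs, comparisons, and signals are hidden.

Each firm can reset its price at the times of an independent Poisson clock of
rate $\alpha$, choosing from a finite menu. Its value is expected revenue
discounted at rate $\rho=0.25$ and multiplied by $\rho$. A constant revenue
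per arrival thus equals its own value. In a stationary Markov equilibrium,
buyers optimize, beliefs follow Bayes' rule, and each firm draws its reset
price from a distribution that depends only on $(\mu,p_A,p_B)$. This rule must
be optimal, among all continuation strategies, at every state reachable under
feasible price choices. There are countably many such states. Under any
pricing strategies the public belief is a martingale.

\subsection{Demand as seen by one firm}

Fix a firm. Let $p$ be its price, $r$ the rival's price, and $x$ the public
probability that its own product is better. Put
\[
 u=\tfrac12+x-p,\qquad v=\tfrac32-x-r,\qquad
 \pi=\tfrac14+\tfrac x2,\qquad \bpi=1-\pi,\qquad m=\tfrac12x(1-x).
\]
Here $u$ and $v$ are the expected surpluses from the two products. A signal
favors the firm with probability $\pi$, and the two posteriors are $x+m/\pi$
and $x-m/\bpi$. Let $c=0.3-2m$. Then
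\begin{equation}
 c/\pi=1.05/\pi-4+4\pi\ \ge\ 2\sqrt{4.2}-4>0.098, \label{eq:cpi}
\end{equation}
and the same holds with $\bpi$ in place of $\pi$. Both ratios are convex in $x$.

We call a buyer a \emph{customer} of her default firm.
Appendix~\ref{app:choice} shows that a customer of the rival uses one of three
plans. Not comparing pays $v^+$. Comparing and following the signal pays
$\pi(u-K)+\bpi v-c$. Comparing and always switching pays $u-K-0.3$. Define
\begin{equation}
 \kappa=u+\frac{\bpi v-v^+-c}{\pi},\qquad
 l=u-v^+-0.3,\qquad j=u-v-\frac{2m}{\bpi}. \label{eq:cutoffs}
\end{equation}
The second plan beats the first when $K<\kappa$. The third beats the first when
$K<l$, and beats the second when $K<j$. Note that
$\kappa\le u-v^+-c/\pi$, with equality if $v\ge0$. Using symmetry for the
other group, we obtain
\begin{equation}
 \begin{aligned}
 &\text{no customer of the rival compares if }\ u-v^+\le\min\{c/\pi,\,0.3\},\\
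 &\text{no customer of the firm compares if }\ v-u^+\le\min\{c/\bpi,\,0.3\}.
 \end{aligned}\label{eq:quiet}
\end{equation}
When nobody compares, the outcome is uninformative and the state is
\emph{silent}. Write $D(x)$ for the probability that an arriving buyer
purchases from the firm.

\begin{proposition}\label{prop:general}
For all nonnegative prices and all $x\in[0,1]$,
\[
 pD(x)\le M(x):=0.254+0.65x.
\]
If $p\le0.79$, then also $D(x)\le\frac12+0.8u$ for all $x\in[0,1]$.
\end{proposition}

Appendix~\ref{app:choice} gives the proof. The first inequality will bound
profits after a reset. The second will bound demand after very deep cuts and
after cuts by $A$.

\section{The return to a price cut}\label{sec:cut}

\subsection{Discounted demand at fixed prices}

The silent region will lie at the belief
\[
 \mu^*=\frac{1+3e^{-5/7}}{4(1+e^{-5/7})}=0.41432627\ldots.
\]
Let $x_0=\mu^*$ for firm $A$ and $x_0=1-\mu^*$ for firm $B$. A subscript zero
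denotes evaluation at $x_0$; for both firms $m_0=0.121330\ldots$. Put
\[
 \nu=v_0,\qquad \gamma=c_0/\pi_0,\qquad
 \bar p=\tfrac12+x_0-\gamma,\qquad k=\bar p-p-\nu .
\]
We consider the rival prices in Table~\ref{tab:const}. They give $\nu>0$, so
$k=\kappa_0$ and $u_0=k+\nu+\gamma$.

\begin{table}[ht]
\centering\small
\caption{The two firms at belief $\mu^*$}\label{tab:const}
\begin{tabular}{@{}cccccccc@{}}
\toprule
Firm&$x_0$&$\pi_0$&$\gamma$&$c_0/\bpi_0$&$\bar p$&Range of $r$&Bounds on $\nu$\\
\midrule
$A$&.414326&.457163&.125426&.105630&.788901&$[.99,1.085]$&$[.0006,.0957]$\\
$B$&.585674&.542837&.105630&.125426&.980043&$[.79,.914]$&$[.0003,.1244]$\\
\bottomrule
\end{tabular}
\end{table}

Hold both prices fixed, set $s=0.252$, and define discounted demand by
\[
 F(x)=s\int_0^\infty e^{-st}\,\E_x[D(x_t)]\,dt .
\]
If $x'$ is the belief after one arrival, then
\begin{equation}
 (1+s)F(x)=sD(x)+\E_x[F(x')]. \label{eq:bellman}
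\end{equation}
Since beliefs form a martingale, an affine function that lies above $D$ on
$[0,1]$ also lies above $F$.

The table shows that $\nu<c_0/\bpi_0$. By \eqref{eq:quiet}, the firm's own
customers do not compare at $x_0$, whatever its price. If $k\le0$, neither do
the rival's customers. Hence
\begin{equation}
 k\le0\quad\Longrightarrow\quad x_0\text{ is silent and }
 F(x_0)=D(x_0)=\tfrac12\mathbf 1\{p\le\tfrac12+x_0\}. \label{eq:silent}
\end{equation}

\begin{proposition}\label{prop:cut}
For firm $A$, if $0\le p<0.79$ and $r\in[0.99,1.085]$, then
$pF(x_0)\le0.454$. For firm $B$, if $0\le p<0.99$ and $r\in[0.79,0.914]$, then
$pF(x_0)\le0.5417$; if moreover $r\le0.91$, then $pF(x_0)\le0.539$.
\end{proposition}

The rest of this section proves the proposition. For $k\le0$ it follows from
\eqref{eq:silent}. For $p\le0.61$, Proposition~\ref{prop:general} gives
$pF(x_0)\le p(0.9+0.8x_0-0.8p)$. This bound increases on $[0,0.61]$, and at
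$0.61$ it is below $0.4536$ for $A$ and $0.5372$ for $B$. We may therefore
assume $p>0.61$ and
\begin{equation}
 0<k<0.179\ \text{ for }A,\qquad 0<k<0.371\ \text{ for }B. \label{eq:range}
\end{equation}

\subsection{The first purchase}

Under \eqref{eq:range}, $j_0=k+\gamma-2m_0/\bpi_0<0$. Thus a share $h=H(k)$ of
the rival's customers follow the signal, and all other buyers purchase their
defaults. The firm sells with probability $D_0=(1+\pi_0h)/2$. By Bayes' rule,
its own sale and a sale by the rival lead respectively to
\[
 x_1=x_0+\Delta,\quad \Delta=\frac{m_0h}{1+\pi_0h},
 \qquad\text{and}\qquad
 x_2=x_0-\Delta',\quad \Delta'=\frac{m_0h}{1-\pi_0h}.
\]

Appendix~\ref{app:after} proves two facts about these beliefs. First, $x_2$ is
silent and $F(x_2)=\frac12$. Second, $F(x_1)-\frac12$ is at most $E_0$ for
firm $A$ and at most $\max\{E_1,E_2,E_3,E_4\}$ for firm $B$, where
\begin{equation}
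 \begin{aligned}
 E_0&=0.101+0.8(k+\nu+\Delta),\\
 E_1&=k+\nu+\Delta, & E_2&=0.067+0.5k+1.26\nu+\Delta,\\
 E_3&=0.071+0.9k+\nu+0.07\Delta,\quad & E_4&=0.109+0.5k+\nu .
 \end{aligned}\label{eq:five}
\end{equation}
Write any one of these as $e_0+e_1k+e_2\nu+e_3\Delta$, and let
$y=e_0+e_1k+e_2\nu$. Whenever it bounds $F(x_1)-\frac12$, equation
\eqref{eq:bellman} gives
\begin{equation}
 F(x_0)\le\Psi(k,\nu):=\frac12+
 \frac{y+H(k)\,(s\pi_0+e_3m_0+\pi_0y)}{2(1+s)}. \label{eq:Psi}
\end{equation}
It remains to bound $(\bar p-k-\nu)\Psi(k,\nu)$ in the five cases.

\subsection{Five tangents}

We first remove the rival's price. Let $T=0.454$ for $A$ and $T=0.539$ for $B$.
The elementary bound \eqref{eq:psi} in Appendix~\ref{app:choice}, with
$a=0.272$ and $b=1$, gives $D_0\le0.54+k$. For every $\nu\ge0$ with $p>0$, it
follows that
\[
 p^2D_0\le(0.981-k)^2(0.54+k)<0.52,
\]
because the middle expression decreases in $k$. In all five cases
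$0.52\,e_2<(1+s)T$. At fixed $k$, therefore,
\[
 \frac{\partial}{\partial\nu}\Bigl(\frac Tp-\Psi\Bigr)
 =\frac T{p^2}-\frac{e_2D_0}{1+s}>0 .
\]
So if $p\Psi\le T$ holds at $\nu=\nu_*$, it holds for all larger $\nu$. Take
$\nu_*=0$ for $A$. For $B$ take $\nu_*=0.0043$, which covers every $r\le0.91$.
In the remaining range $0.0003\le\nu<0.0043$ for $B$, we simply use
$\Psi(k,\nu)\le\Psi(k,\nu_*)$ and $p\le0.97975-k$.

Next, $\Psi$ is concave in $k>0$. Its second derivative has the sign of
$0.28\pi_0e_1-s\pi_0-e_3m_0-\pi_0y$. This is negative when $e_1\le0.9$,
since $s=0.28\times0.9$, and also when $e_1=e_3=1$. Hence
$\Psi(\cdot,\nu_*)$ lies below its tangent at any point $k_*>0$. If that
tangent is at most $f_0+f_1k$ and $p\le\hat p-k$, then
\[
 p\Psi\le(\hat p-k)(f_0+f_1k)\le Q(\hat p):=\frac{(f_0+f_1\hat p)^2}{4f_1}.
\]
At $\nu_*$ we can take $\hat p=0.789$ for $A$ and $\hat p=0.97575$ for $B$.
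Table~\ref{tab:tangents} lists one tangent for each case. Its last two
columns complete the proof of Proposition~\ref{prop:cut}.

\begin{table}[ht]
\centering\small
\caption{Tangents to $\Psi(\cdot,\nu_*)$. The last four columns are upper
bounds.}\label{tab:tangents}
\begin{tabular}{@{}ccccccccc@{}}
\toprule
Firm&Case&$k_*$&$\Psi$&$\partial\Psi/\partial k$&$f_0$&$f_1$&$Q(\hat p)$&$Q(.97975)$\\
\midrule
$A$&$E_0$&.070&.60733&.86840&.5466&.8685&.4369&\\
$B$&$E_1$&.175&.67289&.84454&.5252&.8446&.5390&.5417\\
$B$&$E_2$&.100&.61506&.70827&.5443&.7083&.5388&.5412\\
$B$&$E_3$&.126&.63407&.76251&.5381&.7626&.5390&.5416\\
$B$&$E_4$&.056&.58454&.64365&.5486&.6437&.5378&.5402\\
\bottomrule
\end{tabular}
\end{table}

\section{An equilibrium that reaches silence}\label{sec:eq}

\subsection{The region and the route into it}

Consider the menus $\mathcal P_d=\{0,d,2d,\ldots,1.5\}\cup\{2\}$. The target
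$P_i$ is the largest menu price not exceeding the expected value of product
$i$ at $\mu^*$. For $d=0.01$, $0.005$, and $0.001$, respectively,
\[
 (P_A,P_B)=(0.91,\,1.08),\qquad(0.91,\,1.085),\qquad(0.914,\,1.085).
\]
Let $\mathcal C_d$ be the set of states with belief $\mu^*$ and menu prices
$p_A\in[0.79,P_A]$ and $p_B\in[0.99,P_B]$.

\begin{proposition}[Lukyanov and Azova]\label{prop:main}
In the market of Section~\ref{sec:model}, let $d\in\{0.01,0.005,0.001\}$ and
$0<\alpha\le0.001$. The game that starts at $(\mu,p_A,p_B)=(1/2,0.79,0.99)$ has
a stationary Markov equilibrium in which each firm $i$ resets to $P_i$ at every
state of $\mathcal C_d$.

With probability above $0.37164213$, the first buyer arrives before any reset
and purchases $B$. This purchase moves the state into $\mathcal C_d$. From then
on no purchase is informative, and almost surely prices eventually stay at
$(P_A,P_B)$.
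\end{proposition}

Take $A$'s viewpoint at the initial state. There $u=0.21$, $v=0.01$,
$\kappa=0.1$, and $l<0$. A share $H(0.1)=1-e^{-5/7}$ of $B$'s customers follow
the signal, and everyone else buys her default. A purchase of $B$ has
probability $(1+3e^{-5/7})/8$ when $A$ is better, and unconditional probability
$(1+e^{-5/7})/4$. It therefore leads to belief $\mu^*$ and into
$\mathcal C_d$. Since $e^{-5/7}>0.489541659$, the event in the proposition has
probability
\[
 \frac{1+e^{-5/7}}{4(1+2\alpha)}>\frac{1.489541659}{4.008}>0.37164213 .
\]

In $\mathcal C_d$ each firm's price exceeds its $\bar p$, so $k<0$.
By \eqref{eq:silent}, the belief stays at $\mu^*$ and each firm sells with
probability one half. Resets to the targets preserve $\mathcal C_d$, and both
clocks eventually ring. Only the existence claim is left to prove.

\subsection{Why the targets are optimal}

We use the following theorem of \citet{Federgruen}. A discounted stochastic
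game with finitely many players, countably many states, finite action sets,
and bounded rewards has a profile of stationary randomized strategies that is
a Nash equilibrium from every initial state.

Modify our game so that a reset in $\mathcal C_d$ always installs the target.
Observe it at the successive arrivals and resets, and include the type of the
current event in the state. The result is a game of the kind just described,
with discount factor $(1+2\alpha)/(1+2\alpha+\rho)$. Take a stationary
equilibrium of it. By the one-shot deviation principle, this is an equilibrium
of the original game provided that no firm gains from a single different reset
in $\mathcal C_d$.

Choosing the target is worth $P_i/2$. Another price that keeps the state in
$\mathcal C_d$ earns $p/2<P_i/2$ per arrival until the firm's next reset, and
$P_i/2$ afterwards. It is therefore worse.

Now consider a price that takes the state out of $\mathcal C_d$, and let $V$
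be its value. By Proposition~\ref{prop:general}, revenue per arrival never
exceeds $M(x_t)$, whose mean is $M(x_0)$ under any continuation. Thus
$M(x_0)-V$ is the discounted value of a nonnegative shortfall. Count this
shortfall only until the next reset by either firm, which occurs independently
at rate $2\alpha$. With expectations taken at fixed prices, and using
$\rho+2\alpha\le s$,
\[
 M(x_0)-V\ge\rho\int_0^\infty e^{-(\rho+2\alpha)t}\,
 \E[M(x_t)-pD(x_t)]\,dt\ge\frac\rho s\bigl(M(x_0)-pF(x_0)\bigr).
\]
Equivalently,
\[
 V\le\frac{125\,pF(x_0)+M(x_0)}{126},
\]
where $M(x_0)<0.524$ for $A$ and $M(x_0)<0.635$ for $B$.

A menu price above the target gives $F(x_0)=0$ by \eqref{eq:silent}. A price
below the region is covered by Proposition~\ref{prop:cut}. For firm $A$ we
obtain $V<0.4546<P_A/2$. For firm $B$ on the two coarser menus, $r\le0.91$ and
$V<0.5398<P_B/2$. For firm $B$ on the finest menu,
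$V<0.54245<0.5425=P_B/2$. No deviation pays, and
Proposition~\ref{prop:main} follows.

\subsection{What the argument covers}

The spacing of the menu played no role. The same proof applies to any finite
menu of nonnegative prices containing $0.79$ and $0.99$ whose targets satisfy
$P_A\in[0.91,0.914]$ and $P_B\in[1.08,1.085]$, with $P_A=0.91$ or $P_B=1.085$.
It does use the numerical primitives and the bound on $\alpha$. Like the
original proof, it gives neither uniqueness nor a description of play outside
$\mathcal C_d$.

\section{Conclusion}\label{sec:end}

In this economy, the return to a cut can be bounded without following the
purchases that it sets in motion. The first purchase either ends comparison or
leads to a belief at which a line controls later demand. These bounds hold for
all cuts at once, so the three menus need a single verification.

\appendix
\numberwithin{equation}{section}

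\section{Consumer choice and general demand bounds}\label{app:choice}

\subsection{Three plans and two regimes}

Suppose a buyer compares and then leaves after one of the signals. Neither
product offers her a positive surplus after that signal. The two posteriors
differ by $m/(\pi\bpi)$, so her expected surplus before the fee is at most
$\max\{m/\pi,m/\bpi\}$. This is less than $0.3$, because
$0.3\bpi-m=(x^2-1.3x+0.45)/2>0$, and symmetrically for $\pi$. She would have
done better to leave at once. Hence buyers who compare always purchase.
Comparing and always buying the default wastes the fee, and buying against both
signals is never optimal. This leaves the three plans in the text.

Let $k_+=\max\{\kappa,l\}$ and $k_-=\min\{j,l\}$. Among the rival's customers,
a share $S=H(k_+)$ compare and a share $S'=H(k_-)$ always switch. They
contribute
\[
 g=\tfrac12(\pi S+\bpi S')
\]
to the firm's demand. From \eqref{eq:cutoffs}, $l=\pi\kappa+\bpi j$. It follows
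that $(k_+,k_-)$ equals either $(\kappa,j)$ or $(l,l)$. There are two regimes.
\begin{itemize}
\item[(I)] $S'=0$. Then $S=H(\kappa)$ and $g=\frac12\pi H(\kappa)$.
\item[(II)] $S'>0$. Then $k_+\ge k_->0$ and $\pi k_++\bpi k_-=l$. Concavity of
$H$ on $[0,\infty)$ gives $g\le\frac12H(l)$.
\end{itemize}
In all cases $D\le\frac12+g$. If $u<0$, then $g=0$, and the firm sells only to
its own customers after a favorable signal. Writing $x_+=x+m/\pi=3x/(1+2x)$,
we have
\begin{equation}
 u<0\quad\Longrightarrow\quad
 D\le\tfrac\pi2\,\mathbf 1\{p\le\tfrac12+x_+\}. \label{eq:negative}
\end{equation}

\subsection{Linear bounds}

For $a,b>0$, maximizing $a(1-e^{-t/0.14})-bt$ gives
\begin{equation}
 aH(t)\le bt+\psi(a,b)\quad(t\ge0),\qquad
 \psi(a,b)=a-0.14b\Bigl(1+\log\frac a{0.14b}\Bigr). \label{eq:psi}
\end{equation}
The function $\psi$ is convex in $a$, with $\psi(\frac12,1)<0.182$ and
$\psi(\frac12,0.8)<0.24$. Using \eqref{eq:cpi}, the inequality
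$\log(\pi/0.56)\ge1-0.56/\pi$, and then the arithmetic--geometric mean
inequality, we also find
\begin{align*}
 \psi(\pi,1)-c/\pi&\le3.526-3\pi-0.9716/\pi<0.112,\\
 \psi(\pi,1.6)-1.6\,c/\pi&\le5.747-5.4\pi-1.554/\pi<0 .
\end{align*}
Recall that $\kappa+c/\pi\le\min\{u,u-v\}$ and $l\le u-0.3$. Whenever $g>0$,
these estimates give
\begin{equation}
 g\le0.8u,\qquad\text{and}\qquad
 g\le\begin{cases}\frac12(u-v)+0.056&\text{in regime (I)},\\
 u-0.118&\text{in regime (II)}.\end{cases} \label{eq:g}
\end{equation}

We can now prove Proposition~\ref{prop:general}. If $u\ge0$, then
$D\le\frac12+0.8u$, so
\[
 pD\le p(0.9+0.8x-0.8p)\le(0.9+0.8x)^2/3.2\le M(x).
\]
The last inequality holds at $x=0$ and $x=1$, and hence on $[0,1]$ by convexity.
If $u<0$, then \eqref{eq:negative} gives
$pD\le\frac\pi2(\frac12+x_+)=\frac1{16}+\frac x2\le M(x)$. If also $p\le0.79$,
then $x<0.29$ and $u\ge-0.29$, so $D\le\pi/2<0.2<\frac12+0.8u$.

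\section{Demand after the first purchase}\label{app:after}

Throughout this appendix, $r$ is as in Table~\ref{tab:const} and
\eqref{eq:range} holds. At any belief,
\begin{equation}
 u=(x-x_0)+k+\nu+\gamma,\qquad v=\nu-(x-x_0). \label{eq:uv}
\end{equation}

\subsection{A sale by the rival ends learning}

Let $\tau=h/(2-h)=\tanh(k/0.28)$, which is concave in $k$. The ratio
$\Delta'/\tau=m_0(2-h)/(1-\pi_0h)$ lies between $2m_0$ and $m_0/\bpi_0$. It
thus belongs to $[0.223,0.243]$ for $A$ and to $[0.242,0.266]$ for $B$.

At the right endpoints of \eqref{eq:range}, $\tau$ exceeds $0.56$ for $A$ and
$0.867$ for $B$. We have $1.78\times0.223\times0.56>0.179$ and
$1.78\times0.242\times0.867>0.371$. By concavity, $1.78\Delta'\ge k$ on the
whole range. In the other direction, the tangent at $k=0.28$ gives
$\tau\le0.342+1.5k$, so $\Delta'\le0.091+0.4k$.

At $x_2$, these bounds and \eqref{eq:uv} give $u>0$, $v>0$, and
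\[
 -0.077\le u-v=k+\gamma-2\Delta'\le\gamma-0.22\Delta'\le c/\pi .
\]
The last step holds because $c/\pi$ is convex in $x$, with slope
$2-0.525/\pi_0^2<0.22$ at $x_0$. Since $\gamma<0.3$, \eqref{eq:cpi} and
\eqref{eq:quiet} show that nobody compares at $x_2$. Everyone buys her default,
and $F(x_2)=\frac12$.

\subsection{A line above demand}

We turn to the bounds \eqref{eq:five}. For firm $A$,
Proposition~\ref{prop:general} gives
$F(x_1)-\frac12\le0.8(\Delta+k+\nu+\gamma)\le E_0$, as required. From now on
the firm is $B$. Define
\[
 Y=\max\{0.109+k/2,\ k+0.024,\ k+\nu\},\qquad \xi=x_0-Y,\qquad
 U(x)=\tfrac12+x-\xi .
\]
We claim that $D\le U$ on $[0,1]$, and hence $F\le U$. When $g>0$, the claim
follows by substituting \eqref{eq:uv} into \eqref{eq:g}. When $g=0$ and
$x\ge\xi$, we have $D\le\frac12\le U$. It remains to consider $g=0$ and
$x<\xi$. Note that $\xi<\frac12$.

Suppose first that $u\ge0$. By symmetry with \eqref{eq:cutoffs}, the firm's own
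customers compare if $K<\kappa':=v-u-c/\bpi$. They then buy from the rival at
least after the unfavorable signal. Now
\[
 \kappa'-(\xi-x)=(x_0+Y-k-\gamma)-(x+c/\bpi),
\]
and this is positive. Indeed, for $x\le0.39$, convexity gives
$x+c/\bpi<0.502$, while the first bracket exceeds $0.504$. For
$0.39\le x<\xi$, convexity gives $c/\bpi<0.112$, while the first bracket equals
$\xi+2Y-k-\gamma>\xi+0.112$. Moreover, $u\ge0$ and $Y\ge k+\nu$ imply
$\xi-x\le\gamma<0.14$. Since $H(t)\ge4t$ on $[0,0.14]$ and $\bpi\ge\frac12$,
\[
 D\le\tfrac12-\tfrac12\bpi H(\xi-x)\le\tfrac12-(\xi-x)=U(x).
\]

Suppose next that $u<0$. We have $\frac12-\xi\ge\max\{0.023,\ 0.894-p\}$, so
$U>0$. By \eqref{eq:negative}, it is enough to show that
$\frac34x+\frac12-\xi\ge\frac18$ when $p\le\frac12+x_+$. If $x\ge\frac17$, the
left side is at least $\frac3{28}+0.023>\frac18$. If $x<\frac17$, then
$x_+<\frac13$ and $x\ge x_+/3$, so the left side is at least
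$0.394-\frac34x_+>\frac18$. This proves the claim.

In particular, $F(x_1)-\frac12\le Y+\Delta$, which settles two cases. If
$\nu\ge1/30$, then $Y+\Delta\le\max\{E_1,E_2\}$. If $\Delta\le\nu$, then
$Y+\Delta\le\max\{E_1,E_4\}$. For the latter, note that the second term in $Y$
exceeds the first only when $k>0.17$. In that case $h>0.7$ and
$\nu\ge\Delta>0.024$, so the third term is larger still.

\subsection{Lowering the line after a sale}

The remaining case is $\nu<\min\{\Delta,1/30\}$. Put
\[
 N=\tfrac16-5\nu\in(0,\tfrac16),\qquad
 W(x)=\tfrac12+x-x_1+\max\{E_1,E_2,E_3\}.
\]
Since $sN=0.042-1.26\nu$, we have $Y+\Delta\le\max\{E_1,E_2\}+sN$. Therefore
$F\le U\le W+sN$ on $[0,1]$. We show that $F\le W$ on $X=[x_1,1]$, which
completes the proof of the bounds \eqref{eq:five}.

On $X$ we have $v<0<u$. The firm keeps all of its own customers, and those of
the rival's customers who do not compare leave. The rival sells with
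probability $L=\frac12\bpi(S-S')$. An exit is uninformative and a sale by the
firm weakly raises $x$, so only a sale by the rival can take the belief out of
$X$. It suffices to prove
\begin{equation}
 D+NL\le W\quad\text{on }X. \label{eq:key}
\end{equation}
To see why, let $\eta=\sup_X(F-W)^+$. For $x\in X$, the martingale property
gives $\E_x[F(x')]\le W(x)+sNL+\eta$. Then \eqref{eq:bellman} and
\eqref{eq:key} give $F\le W+\eta/(1+s)$ on $X$, which forces $\eta=0$.

To prove \eqref{eq:key}, write
\[
 D+NL=\tfrac12+\tfrac12\bigl[(\pi+N\bpi)S+(1-N)\bpi S'\bigr].
\]

\emph{Regime (II).} On $X$ we have $\bpi<0.46$, and
$(5/6)^{0.46}>e^{-0.012/0.14}$. The weighted arithmetic--geometric mean
inequality gives
\[
 2(1-D-NL)\ge\pi e^{-k_+/0.14}+\bpi(1-N)e^{-k_-/0.14}
 \ge(1-N)^{\bpi}e^{-l/0.14}\ge e^{-(l+0.012)/0.14}.
\]
Here $l=u-0.3$. By \eqref{eq:psi} and \eqref{eq:uv},
\[
 D+NL-\tfrac12\le\tfrac12H(l+0.012)\le u-0.106<u-\gamma=x-x_1+E_1 .
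\]

\emph{Regime (I).} Here $D+NL-\frac12=aH(\kappa)$, where
$a=\frac12(\pi+N\bpi)$. Following the signal yields a product of expected
value $1.25$, so the cutoff can be rewritten as
$\kappa=r-p+(0.95-r-v^+)/\pi$. With $\beta=x_0-0.55>0$, this gives
\[
 \kappa=k+\frac{\beta+\nu}{\pi}-\frac\beta{\pi_0}\quad\text{on }X .
\]
Thus $\kappa$ decreases in $x$, while $a$ grows at a rate below $1/4$ and $W$
grows at rate one. We therefore need only show that $aH(\kappa)\le E_3$ at
$x_1$. This is clear if $\kappa\le0$ there. Otherwise \eqref{eq:psi} gives
$aH(\kappa)\le0.9k+\Phi$, where
\[
 \Phi(\Delta,\nu)=0.9\Bigl(\frac{\beta+\nu}{\pi}-\frac\beta{\pi_0}\Bigr)
 +\psi\Bigl(\frac{\pi+(\frac16-5\nu)(1-\pi)}2,\ 0.9\Bigr),
 \qquad \pi=\pi_0+\frac\Delta2 .
\]
We have $\Delta<m_0/(1+\pi_0)<0.08$. The function $\Phi$ is convex in each
variable separately. The required inequality $\Phi\le0.071+\nu+0.07\Delta$
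therefore follows from its values at the four corners of
$[0,0.08]\times[0,1/30]$, given here to four decimals:
\[
 \begin{array}{c|cccc}
 (\Delta,\nu)&(0,0)&(0.08,0)&(0,1/30)&(0.08,1/30)\\\hline
 \Phi&0.0703&0.0763&0.1040&0.1072\\
 0.071+\nu+0.07\Delta&0.0710&0.0766&0.1043&0.1099
 \end{array}
\]
This establishes \eqref{eq:key}.

\end{document}
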